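# A short proof of a corrected strong convergence theorem for variational inequalities, fixed points and zeros of monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Chen and Ceng (2016) stated a strong convergence theorem for a hybrid extragradient CQ algorithm. The algorithm seeks the nearest common solution of a monotone Lipschitz variational inequality, finitely many maximal monotone inclusions, and a fixed point problem for an asymptotically κ-strict pseudocontraction in the intermediate sense. The solution set is assumed nonempty and bounded. As printed, the theorem is false: its proof needs five unstated conditions on the parameters, and examples on the real line show that none can be dropped. With these conditions made explicit, we give a short self-contained proof of both conclusions, based on one inequality. Two of the conditions keep the resolvent and Mann steps from degenerating. The other three become unnecessary if the constants in the algorithm's tolerance are chosen suitably. The pseudocontraction need only be continuous, rather than uniformly continuous.

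*Keywords:* CQ algorithm, extragradient method, resolvent, asymptotically strict pseudocontraction, strong convergence.

*2020 MSC:* 47H05, 47H09, 47J25, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. We write $F(T)$ for the fixed point set of $T$ and $J_r^A=(I+rA)^{-1}$ for the resolvent of a monotone operator $A$. The set $VI(C,\mathcal A)$ consists of the points $p\in C$ with $\langle\mathcal Ap,v-p\rangle\ge0$ for all $v\in C$.

The following class of mappings is due to Sahu, Xu and Yao.

**Definition 1.1** ([14]). Let $0\le\kappa<1$ and $0\le\gamma_n\to0$. For $T:C\to C$, let $c_n\in[0,\infty]$ be the least number such that
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(x-T^nx)-(y-T^ny)\|^2+c_n\qquad(x,y\in C).\tag{1.1}$$
If $c_n\to0$, then $T$ is an *asymptotically κ-strict pseudocontraction in the intermediate sense*.

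**Definition 1.2.** For $\bar\gamma>0$, a bounded linear operator $V$ on $H$ is *$\bar\gamma$-strongly positive* if $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$.

The algorithm studied here has several sources. Its extragradient step is Korpelevich's [8]. Its resolvent steps come from the proximal point method [13], in the form used for two finite families by Wei and Tan [15]. The pairing of a contraction with a strongly positive operator follows Marino and Xu [9].

The final projection, which forces strong convergence, goes back to Haugazeau [6]. Bauschke and Combettes [2] turned it into a general principle; see also [1, Proposition 2.1]. Kim and Xu [7] used a vanishing tolerance to handle asymptotically nonexpansive mappings. Nadezhkina and Takahashi [11] combined the projection with extragradient steps, and Chancelier [4] rederived their theorem from an extension of the principle in [2]. Extragradient schemes for the mappings of Definition 1.1 appear in [3, 5].

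Qiu, Chen and Ceng [12, Theorem 3.1] combined all these ingredients. Their statement cannot be proved verbatim, because it is false. In the notation of Section 3, which follows theirs, their argument needs
$$b>0,\qquad r_n\not\to0,\tag{1.2}$$
and
$$\bar\gamma\le1,\qquad\|\mu I-V\|\le\mu-\bar\gamma,\qquad\sigma_n(1+\mu-\bar\gamma)<1\ \text{ for all }n.\tag{1.3}$$
The conditions in (1.2) are needed for (3.17) and Step 4 of [12], respectively. The norm bound is used in (3.6) of [12], and the other two conditions in (3.7). Example 3.3 below shows that the theorem fails if any one of the five is omitted.

In this paper we prove both conclusions of that theorem, for the same algorithm, adding only (1.2) and (1.3). The same proof dispenses with (1.3) after a change of constants in the tolerance. It rests on three observations.

- A single weighted Jensen inequality replaces the two long estimates of [12]. Keeping the squared step lengths in the resulting bound makes all residuals vanish at once.
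- The points $T^nu_n$ are approximate fixed points of every power of $T$, without any appeal to uniform continuity.
- One weak cluster point in the solution set suffices for convergence of the whole sequence. Closedness and convexity of that set then follow as well.

## 2. Preliminaries

We use the characterization of the projection,
$$\zeta=P_C\xi\iff\zeta\in C\ \text{ and }\ \langle\xi-\zeta,\zeta-p\rangle\ge0\ \text{ for all }p\in C,\tag{2.1}$$
and the identity
$$2\langle\xi-\zeta,\zeta-p\rangle=\|\xi-p\|^2-\|\xi-\zeta\|^2-\|\zeta-p\|^2.\tag{2.2}$$
If $A$ is monotone, $0\in Ap$ and $\zeta=J_r^A\xi$, then $(\xi-\zeta)/r\in A\zeta$, so the left side of (2.2) is nonnegative. Hence
$$\|J_r^A\xi-p\|^2\le\|\xi-p\|^2-\|\xi-J_r^A\xi\|^2.\tag{2.3}$$

We allow $A$ to be set-valued and require only that its resolvents map $C$ into $C$. This covers maximal monotone operators with domain in $C$, as in [12], since for these $I+rA$ is onto $H$ by Minty's theorem [10].

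**Lemma 2.1.** *For finitely many vectors $e_i\in H$ and weights $\omega_i\ge0$ with $0<\omega_1+\omega_2\le1$,*
$$\frac{\|\sum\omega_ie_i\|^2}{\sum\omega_i}\le\sum\omega_i\|e_i\|^2-\omega_1\omega_2\|e_1-e_2\|^2.$$

*Proof.* Let $\bar e$ be the weighted mean. Then $\sum\omega_i\|e_i\|^2$ exceeds the left side by $\sum\omega_i\|e_i-\bar e\|^2$. By Cauchy–Schwarz, the first two terms of this sum add up to at least $\frac{\omega_1\omega_2}{\omega_1+\omega_2}\|e_1-e_2\|^2$. □

The next lemma is Korpelevich's estimate [8].

**Lemma 2.2.** *Let $\mathcal A:C\to H$ be monotone and ρ-Lipschitz, and let $p\in VI(C,\mathcal A)$, $x\in C$ and $\lambda>0$. If $y=P_C(x-\lambda\mathcal Ax)$ and $t=P_C(x-\lambda\mathcal Ay)$, then*
$$\|t-p\|^2\le\|x-p\|^2-(1-\lambda\rho)\big(\|x-y\|^2+\|y-t\|^2\big).$$

*Proof.* By (2.1) and monotonicity, the numbers
$$\langle x-\lambda\mathcal Ay-t,t-p\rangle,\qquad\langle x-\lambda\mathcal Ax-y,y-t\rangle,\qquad\lambda\langle\mathcal Ay,y-p\rangle$$
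are nonnegative. Adding them gives
$$2\langle x-t,t-p\rangle+2\langle x-y,y-t\rangle\ge2\lambda\langle\mathcal Ax-\mathcal Ay,y-t\rangle\ge-\lambda\rho\big(\|x-y\|^2+\|y-t\|^2\big).$$
Now expand the left side by (2.2). □

The last lemma replaces the regularity and demiclosedness lemmas of [14]. Like them, it shifts the exponent and aims at $T^mw\to w$. The difference is that it works with $T^nu_n$ instead of $u_n$.

**Lemma 2.3.** *Let $T$ be as in Definition 1.1 and continuous. Let $\{u_n\}\subset C$ be bounded, with $u_{n+1}-u_n\to0$ and $u_n-T^nu_n\to0$. Then every weak cluster point $w$ of $\{u_n\}$ lies in $F(T)$.*

*Proof.* Put $D_m=I-T^m$ and $v_n=T^nu_n$. Expanding the left side of (1.1) gives
$$(1-\kappa)\|D_mx-D_my\|^2\le2\langle D_mx-D_my,x-y\rangle+\gamma_m\|x-y\|^2+c_m.\tag{2.4}$$
Fix $m$. Since $u_n-u_{n+m}\to0$, inequality (2.4) with exponent $n+m$ shows that $D_{n+m}u_n-D_{n+m}u_{n+m}\to0$. Thus $D_{n+m}u_n\to0$, and
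$$D_mv_n=D_{n+m}u_n-D_nu_n\to0.$$
Take $x=w\in C$ and $y=v_n$ in (2.4), and pass to the limit along a subsequence with $v_n\rightharpoonup w$. We get
$$(1-\kappa)\|w-T^mw\|^2\le\gamma_m\sup_n\|w-v_n\|^2+c_m.$$
Hence $T^mw\to w$, and continuity gives $Tw=w$. □

## 3. The algorithm and its strong convergence

**Theorem 3.1.** *Let $\mathcal A:C\to H$ be monotone and ρ-Lipschitz, let $f:H\to H$ be a contraction with constant $\eta\in(0,1)$, and let $V$ be $\bar\gamma$-strongly positive. Let $T$ be as in Definition 1.1 and continuous. Let $A_1,\dots,A_k,B_1,\dots,B_l$ be monotone operators whose resolvents map $C$ into $C$. Assume that*
$$\Omega=\bigcap_{i=1}^kA_i^{-1}0\ \cap\ \bigcap_{j=1}^lB_j^{-1}0\ \cap\ VI(C,\mathcal A)\cap F(T)$$
*is nonempty and bounded. Given $r_n>0$ and $a_0,\dots,a_l\in(0,1)$ with sum $1$, put*
$$S_n=J_{r_n}^{A_k}\cdots J_{r_n}^{A_1},\qquad G_n=a_0I+\sum_{j=1}^la_jJ_{r_n}^{B_j}.$$
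*Starting from $x_0=x\in C$, iterate*
$$\begin{cases}
y_n=P_C(x_n-\lambda_n\mathcal Ax_n),\qquad t_n=P_C(x_n-\lambda_n\mathcal Ay_n),\\
u_n=\alpha_nx_n+(1-\alpha_n)S_nG_nt_n,\\
z_n=\beta_nu_n+\sigma_n\mu f(u_n)+((1-\beta_n)I-\sigma_nV)T^nu_n,\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{3.1}$$
*The tolerance is $\theta_n=L_n\big(c_n+(\sigma_n\nu+\gamma_n)\Delta_n\big)$, where*
$$\Delta_n=\sup_{p\in\Omega}\big(\|x_n-p\|^2+K(p)\big),\qquad K(p)=\frac{\|f(p)-p\|^2}{1-\eta}+\|\mu p-Vp\|^2.$$
*Assume that, for some constants $a,b,q_0,q$ and all $n$:*

- (i) $0\le\alpha_n\le a<1$;
- (ii) $0\le\beta_n\le1$;
- (iii) $0\le\sigma_n\le1$ *and* $\sigma_n\to0$;
- (iv) $\beta_n+\sigma_n\mu\le1$;
- (v) $\kappa\le b<\beta_n(1-\beta_n-\sigma_n\mu)$;
- (vi) $\bar\gamma<\mu<\bar\gamma/\eta$;
- (vii) $0<q_0\le\lambda_n\le q<1/\rho$;
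- (viii) $b>0$ *and* $r_n\not\to0$;
- (ix) $\nu>1$, $\nu\ge\mu$, $(\nu-1)(\mu-\bar\gamma)\ge\|\mu I-V\|^2$, *and $\{L_n\}$ is bounded with* $L_n\ge1+\sigma_n\nu$.

*Then Ω is closed and convex, the iteration is well defined, and:*

(1) *$x_n$ converges strongly to $p_0=P_\Omega x$.*

(2) *If $\|x_n-z_n\|=o(\sigma_n)$ and $\gamma_n+c_n=o(\sigma_n)$, then $p_0$ is the only point of Ω satisfying*
$$\langle(V-\mu f)p_0,p-p_0\rangle\ge0\qquad(p\in\Omega),\tag{3.2}$$
*or, equivalently, $p_0=P_\Omega(I-V+\mu f)p_0$.*

Conditions (i)–(vii) are those of [12], and the tolerance used there is the case
$$\nu=1+\mu-\bar\gamma,\qquad L_n=(1-\sigma_n\nu)^{-1}.\tag{3.3}$$
For this choice, (ix) is equivalent to (1.3). So Theorem 3.1 contains the theorem of [12] with (1.2) and (1.3) added. Condition (ix) itself does not restrict $V$, $\mu$, $\bar\gamma$ or $\sigma_n$, since it holds for every large ν with $L_n=1+\sigma_n\nu$.

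In (2), $o(\sigma_n)$ means that $\sigma_n>0$ for large $n$ and that the quotient tends to zero.

*Proof.* Put $s_n^0=G_nt_n$ and $s_n^i=J_{r_n}^{A_i}s_n^{i-1}$, so that $s_n^k=S_nG_nt_n$. These points lie in $C$, and hence so does $u_n$. Collect the squared step lengths in
$$R_n=(1-q\rho)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)+\sum_{j=1}^la_j\|t_n-J_{r_n}^{B_j}t_n\|^2+\sum_{i=1}^k\|s_n^i-s_n^{i-1}\|^2.$$

**Step 1.** *For any $x_n\in C$ and $p\in\Omega$,*
$$\frac{\|z_n-p\|^2}{1+\sigma_n\nu}+(1-a)R_n+b^2\|u_n-T^nu_n\|^2\le(1+\gamma_n)\|x_n-p\|^2+c_n+\sigma_n\nu K(p).\tag{3.4}$$

Lemma 2.2, inequality (2.3) for each resolvent, and convexity of $\|\cdot\|^2$ give $\|s_n^k-p\|^2\le\|x_n-p\|^2-R_n$. By convexity again,
$$\|u_n-p\|^2\le\|x_n-p\|^2-(1-a)R_n.\tag{3.5}$$

Write $u,z,\beta,\sigma$ for $u_n,z_n,\beta_n,\sigma_n$, and put $v=T^nu$. Then $z-p=\sum\omega_ie_i$, where
$$\begin{array}{c|cccccc}
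\omega_i&\beta&1-\beta-\sigma\mu&\sigma(\nu-1)&\sigma\mu\eta&\sigma\mu(1-\eta)&\sigma\\ \hline
e_i&u-p&v-p&\dfrac{(\mu I-V)(v-p)}{\nu-1}&\dfrac{f(u)-f(p)}{\eta}&\dfrac{f(p)-p}{1-\eta}&\mu p-Vp
\end{array}$$
The weights add up to $1+\sigma\nu$, and $\omega_1\omega_2>b$ by (v). By (ix) and (vi),
$$\omega_3\|e_3\|^2\le\sigma(\mu-\bar\gamma)\|v-p\|^2,\qquad\omega_4\|e_4\|^2\le\sigma\bar\gamma\|u-p\|^2,\qquad\omega_5\|e_5\|^2+\omega_6\|e_6\|^2\le\sigma\nu K(p).$$
Set $\delta=1-\beta-\sigma\bar\gamma$. Condition (v) forces $\beta>b$, so $0\le\delta\le1-b$ and $\delta\kappa\le b-b^2$. Lemma 2.1, followed by (1.1) for the pair $u,p$, yields
$$\begin{aligned}
\frac{\|z-p\|^2}{1+\sigma\nu}&\le(1-\delta)\|u-p\|^2+\delta\|v-p\|^2-b\|u-v\|^2+\sigma\nu K(p)\\
&\le(1+\gamma_n)\|u-p\|^2+c_n-b^2\|u-v\|^2+\sigma\nu K(p).
\end{aligned}$$
Inserting (3.5) proves (3.4).

**Step 2.** *The sequence $\{x_n\}$ is well defined and bounded, and $\Omega\subset C_n\cap Q_n$.*

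The sets $C_n$ and $Q_n$ are closed and convex, because their defining inequalities are affine in $z$. For $p\in\Omega$, inequality (3.4) gives
$$\|z_n-p\|^2-\|x_n-p\|^2\le(1+\sigma_n\nu)\big(c_n+(\sigma_n\nu+\gamma_n)\Delta_n\big)\le\theta_n,$$
so $\Omega\subset C_n$. Also $Q_0=C$. If $\Omega\subset Q_n$, then $x_{n+1}$ exists, and $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$ by (2.1). This completes the induction.

By (2.2), the definition of $Q_n$ says that
$$\|x_n-z\|^2\le\|x-z\|^2-\|x-x_n\|^2\qquad(z\in Q_n).\tag{3.6}$$
Taking $z\in\Omega$ shows that $\{x_n\}$ is bounded.

**Step 3.** *All residuals tend to zero.*

Take $z=x_{n+1}$ in (3.6). It follows that $\|x-x_n\|$ is nondecreasing, with a finite limit $d$, and that $x_{n+1}-x_n\to0$. Since $\{x_n\}$ and Ω are bounded, $\theta_n\to0$. Then $x_{n+1}\in C_n$ gives $z_n-x_{n+1}\to0$, and so $z_n-x_n\to0$. Now (3.4) forces
$$R_n\to0,\qquad u_n-T^nu_n\to0.$$
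By the definition of $R_n$, each of $y_n$, $t_n$, $J_{r_n}^{B_j}t_n$, $s_n^i$ and $u_n$ therefore differs from $x_n$ by a null sequence. In particular, $u_{n+1}-u_n\to0$.

**Step 4.** *If $x_n\rightharpoonup w$ along a subsequence on which $\inf r_n>0$, then $w\in\Omega$.*

All limits in this step are taken along that subsequence. Lemma 2.3, applied to the full sequence $\{u_n\}$, gives $w\in F(T)$.

For $v\in C$, monotonicity and (2.1) give
$$\langle\mathcal Av,v-y_n\rangle\ge\langle\mathcal Ay_n,v-y_n\rangle\ge\Big\langle\mathcal Ay_n-\mathcal Ax_n+\frac{x_n-y_n}{\lambda_n},\,v-y_n\Big\rangle\to0.$$
Thus $\langle\mathcal Av,v-w\rangle\ge0$. Following Minty, replace $v$ by $w+\varepsilon(v-w)$, divide by ε and let $\varepsilon\downarrow0$. This shows that $w\in VI(C,\mathcal A)$.

Let $A$ be one of the $A_i$ or $B_j$. Let $\xi_n$ be the point to which its resolvent is applied, namely $s_n^{i-1}$ or $t_n$. Put $\zeta_n=J_{r_n}^A\xi_n$ and $\zeta=J_{r_0}^Aw$. By monotonicity and Step 3,
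$$0\le\Big\langle\frac{w-\zeta}{r_0}-\frac{\xi_n-\zeta_n}{r_n},\,\zeta-\zeta_n\Big\rangle\to-\frac{\|w-\zeta\|^2}{r_0}.$$
Hence $\zeta=w$, that is, $0\in Aw$.

**Step 5.** *Conclusion (1) holds, and Ω is closed and convex.*

By (viii) and boundedness, a subsequence as in Step 4 exists. Its weak limit $w$ satisfies $\|x-w\|\le d$ and lies in Ω, hence in every $Q_n$. By (3.6), the whole sequence satisfies
$$\|x_n-w\|^2\le d^2-\|x-x_n\|^2\to0.$$
Every $Q_n$ contains $\overline{\operatorname{conv}}\,\Omega$, so passing to the limit in (3.6) gives
$$\|w-p\|^2\le\|x-p\|^2-\|x-w\|^2\qquad(p\in\overline{\operatorname{conv}}\,\Omega).$$
Thus $w$ is the unique point of Ω nearest to $x$. If we start the iteration at any $x\in\overline{\operatorname{conv}}\,\Omega$ and take $p=x$, we obtain $x=w\in\Omega$. So Ω is closed and convex.

**Step 6.** *Conclusion (2) holds.*

Put $g_n=VT^nu_n-\mu f(u_n)$. By Steps 3 and 5, $g_n\to(V-\mu f)p_0$. Replacing $\sigma_n$ by $0$ turns $z_n$ into $z_n+\sigma_ng_n$ and preserves the hypotheses of Step 1. Hence, for $p\in\Omega$,
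$$\|z_n+\sigma_ng_n-p\|^2\le(1+\gamma_n)\|x_n-p\|^2+c_n.$$
Expanding the square gives
$$2\sigma_n\langle g_n,z_n-p\rangle\le(1+\gamma_n)\|x_n-p\|^2-\|z_n-p\|^2+c_n=o(\sigma_n).$$
Dividing by $\sigma_n$ and letting $n\to\infty$ proves (3.2). If $p_1\in\Omega$ is another solution, adding the two inequalities gives
$$(\bar\gamma-\mu\eta)\|p_0-p_1\|^2\le\langle(V-\mu f)p_0-(V-\mu f)p_1,\,p_0-p_1\rangle\le0,$$
so $p_1=p_0$. The projection form of (3.2) is (2.1) for the set Ω. □

The same proof describes what happens when the original tolerance is used without (1.3).

**Corollary 3.2.** *Keep all hypotheses of Theorem 3.1 except (ix), and use the choice (3.3). Suppose that $\inf r_n>0$ and that (3.1) is defined for all $n$. Then (1) holds if and only if $\|x_n-x\|\le\operatorname{dist}(x,\Omega)$ for all $n$. In that case (2) holds too.*

*Proof.* The set Ω does not depend on the tolerance, so it is closed and convex by Theorem 3.1. The bound is necessary because $\|x_n-x\|$ is nondecreasing by (3.6).

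Conversely, assume the bound. Step 1 does not involve $\theta_n$, so (3.4) holds with a sufficiently large constant in place of ν. Since $\{x_n\}$ is bounded and $\theta_n\to0$, Steps 3 and 4 apply. Every weak cluster point therefore lies in Ω and, by the bound, equals $p_0$. Hence
$$\|x_n-p_0\|^2\le2\langle p_0-x_n,p_0-x\rangle\to0.$$
Step 6 is unchanged. □

**Example 3.3.** We show that, for the original tolerance (3.3), none of the five conditions in (1.2) and (1.3) can be omitted. Take
$$H=C=\mathbb R,\quad k=l=1,\quad\mathcal A=B_1=0,\quad\rho=1,\quad\lambda_n=\tfrac12,\quad\alpha_n=\kappa=0,\quad\eta=\tfrac14.$$
Unless stated otherwise, let
$$A_1=T=I,\quad f=0,\quad V=\bar\gamma=1,\quad\mu=2,\quad r_n=1,\quad\beta_n=\tfrac14,\quad b=\tfrac1{32},\quad\gamma_n=\sigma_n=0,\quad x=1.$$
In each case below, $\Omega=\{0\}$ and $c_n=0$. All hypotheses printed in [12] hold, as do four of the five extra conditions.

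(a) Let $r_n$ be any positive null sequence, and let $\gamma_n=r_n^2$. Then $|z_n-x_n|^2\le r_n^2x_n^2=\theta_n$, so $x_n\in C_n$. By induction, $x_n=1$ for all $n$.

(b) Let $b=0$, $A_1=T=0$, $\beta_n=1-(n+2)^{-1}$ and $\gamma_n=(n+2)^{-2}$. Again $|z_n-x_n|^2\le\theta_n$, and $x_n=1$ for all $n$.

(c) Keep $\sigma_n=0$ for $n\ge1$, and use one of the following rows, in which $f$ is constant.

| Condition violated | $\bar\gamma$ | $V$ | $\mu$ | $\sigma_0$ | $f$ | $x$ | $z_0$ | $\theta_0$ | $x_1$ |
|---|---|---|---|---|---|---|---|---|---|
| $\bar\gamma\le1$ | 99 | 99 | 100 | 1/200 | 1 | 0 | 1/2 | 4/297 | 281/1188 |
| $\lVert\mu I-V\rVert\le\mu-\bar\gamma$ | 1 | 28 | 2 | 1/4 | 0 | 1 | −3 | 1 | −7/8 |
| $\sigma_0(1+\mu-\bar\gamma)<1$ | 1/4 | 1/4 | 1/2 | 1 | 1 | 0 | 1/2 | −20/3 | 83/12 |

In every row, $|x_1-x|>\operatorname{dist}(x,\Omega)$. Since $|x_n-x|$ is nondecreasing for as long as the iteration is defined, conclusion (1) fails.

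**Remark 3.4.**

(1) The use of the sets $Q_n$ in Steps 2, 3 and 5 follows Haugazeau's argument [1, 2, 6]. Summing (2.3) along a composition is a standard device, and Step 4 uses Minty's monotonicity method. The simplification lies in the three observations listed in the introduction.

(2) Inequality (3.4) does the work of (3.6), (3.12), (3.16) and (3.27) in [12]. We do not need the fixed point set of $S_nG_n$, the demiclosedness principle for nonexpansive mappings, the maximality of $\mathcal A$ plus the normal cone of $C$, or the Kadec–Klee property. Lemma 2.3 and Step 5 replace the four lemmas that [12] imports from [14].

(3) Two hypotheses of [12] are removed: the uniform continuity of $T$, and the assumption $\|u_n-T^nu_n\|^2=o(\sigma_n)$ in conclusion (2).

(4) For the tolerance (3.3), the norm bound in (1.3) can be traded for smaller $\sigma_n$. It suffices that $\|MI-V\|\le M-\bar\gamma$ for some $M\ge\mu$, and that (v) holds with $M$ in place of μ. In Step 1, take
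$$\omega_2=1-\beta-\sigma M,\qquad\omega_3=\sigma(M-\bar\gamma),\qquad e_3=\frac{(MI-V)(v-p)}{M-\bar\gamma}.$$
The total weight and δ are unchanged, so (3.4) still holds. For self-adjoint $V$, every $M\ge\max\{\mu,\|V\|\}$ satisfies the new norm bound.
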